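# Index-Free Top-k Manifold Ranking with Output Bound: A Short Deterministic Proof

Claude

*Autonomous unpublished manuscript*

Manifold ranking (MR) retrieves images by spreading a query over a nearest-neighbour graph with $n$ nodes. The main claim of Lin, Wei and Wong (TKDD 2023) is that the exact top-$k$ set can be found without an index, with probability $1-1/n$, in $O(2^T n\log n)$ time. Here $T$ is the number of rounds of their algorithm *MCMR+*, and they treat it as a constant. In this article, we obtain the exact top-$k$ guarantee from one elementary fact: all powers of the normalized adjacency matrix have entries in $[0,1]$. The algorithm is power iteration with a stopping test, and it never returns a wrong set. For fixed $k$ and damping parameter, and in exact arithmetic, it takes $O(n\log(n/gap_k))$ time, where $gap_k>0$ separates the $k$th and $(k+1)$-th scores. This is $O(n\log n)$ when the gap is at least inverse polynomial. The time is also $O(n(T+\log n))$ whenever a run of *MCMR+* halts in $T$ rounds with errors at most $1-1/n$ times its confidence radii. Some change of algorithm is necessary, since on nearly tied inputs the success probability of *MCMR+* can fall below any constant greater than $1/2$.

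CCS Concepts: • **Information systems** → **Similarity measures**; • **Mathematics of computing** → **Graph algorithms**

Additional Key Words and Phrases: Manifold ranking, top-$k$ search, power iteration, image retrieval

## 1 INTRODUCTION

An image retrieval system receives a query image and returns the most similar images in a database. Distances between feature vectors compare only two images at a time. **Manifold ranking** (**MR**) [18, 19] also uses the rest of the database: it links each image to its nearest neighbours and scores the images by a diffusion from the query.

### 1.1 Top-k Search with Output Bound

*Definition 1 (Top-k MR Search).* For a query node $q$, find a *top-$k$ set*, that is, a set of $k$ nodes whose MR scores are at least those of all remaining nodes.

Lin, Wei and Wong [11, 12] ask for a method that meets three requirements.

— *Index-free:* no index is precomputed from the graph.

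— *Output bound:* the answer comes with a proved guarantee.

— *Efficiency:* the query time is close to linear in the number $n$ of images.

Their main result concerns the algorithm *MCMR+*. It is stated to return the exact top-$k$ set with probability $1-1/n$ [12, Theorem 5], in $O(2^T n\log n)$ time if it uses $T$ rounds [12, Section 5.6]. The advertised $O(n\log n)$ bound follows by omitting $T$, which is small in their experiments. The argument combines a local push procedure, unbiased weighted random walks, an empirical Bernstein inequality, and an induction over accepted and rejected candidates.

### 1.2 Our Proof

The MR diffusion does not conserve mass, and this is why the walks in [12] carry weights. However, its matrix is symmetric and nonnegative, and it fixes a positive vector. These properties force every entry of every power into $[0,1]$. Hence the mass that has not yet been distributed bounds the error at every node, and it decays geometrically. This gives both a stopping test and a running time. We call the resulting algorithm *Sweep*. Table 1 compares it with *MCMR+*.

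Table 1. The Two Arguments ($k$ and $\alpha$ Fixed)

| | *MCMR+*, as stated in [12] | *Sweep* |
|---|---|---|
| Index-free? | Yes | Yes |
| Probability of a wrong set | $1/n$ (but see Theorem 5) | $0$ |
| Time | $O(2^T n\log n)$ | $O(n\log(n/gap_k))$ |
| $O(n\log n)$ time when | $T=O(1)$ | $gap_k\ge n^{-O(1)}$ |
| Tools | Push analysis, importance sampling, concentration, pruning invariant | Lemma 1 and a geometric series |

Our contributions are as follows.

— We give a short proof of index-free exact top-$k$ search, for arbitrary positive edge weights (Theorems 1 and 2). **The whole proof is Lemma 1 together with Sections 4.2 and 4.3.** It uses no probability, no spectral theory and no result of [12].

— For fixed $k$, the same lemma gives the other accuracy guarantees of [12]: relative error for scores above $1/n$ (Corollary 1), and a sampling algorithm with cost $O(\log n/gap_k^2)$ when the gap is known and walk steps take constant time (Theorem 3).

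— We relate our running time to $T$. If a run of *MCMR+* halts within $T$ rounds with errors at most $1-1/n$ times its radii, then *Sweep* takes $O(n(T+\log n))$ time for fixed $k$ and $\alpha$ (Theorem 4).

Two limits should be stated plainly. First, we prove the guarantee for a different algorithm. For *MCMR+* itself, Theorem 5 of [12] is false, as our Theorem 5 shows. Second, neither this article nor [12] proves an $O(n\log n)$ bound for exact search on *all* inputs. We need the gap condition or the condition of Theorem 4, whereas [12] needs $T$ to be bounded.

Section 2 fixes the notation and proves the lemma, and Section 3 discusses earlier work. Sections 4 and 5 present the two algorithms. Section 6 compares them with *MCMR+*, and Section 7 concludes.

## 2 PRELIMINARIES

Let $G(V,E)$ be an undirected graph with $n$ nodes, $m$ edges and no isolated node, and let $1\le k<n$. The symmetric matrix $\mathbf A$ holds the positive edge weights, and $d(v)$ is the number of neighbours of $v$. In image retrieval, $G$ is a $k$-NN graph with heat-kernel weights, so $m\le kn$. As in [12], the graph is given, and operations on real numbers are exact and have unit cost.

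Let $\mathbf C$ be the diagonal matrix of row sums of $\mathbf A$, and put
$$s_v=\sqrt{C_{vv}},\qquad \mathbf W=\mathbf C^{-1/2}\mathbf A\mathbf C^{-1/2},\qquad D_{vv}=\sum_u W_{vu}.$$
Let $\alpha\in(0,1)$, and let $\mathbf q$ be the indicator vector of the query $q$. The vector of MR scores is
$$\mathbf x^*=\mathbf M\mathbf q,\qquad \mathbf M=(1-\alpha)(\mathbf I-\alpha\mathbf W)^{-1}.$$
List the nodes as $v_1,\dots,v_n$ by nonincreasing score, and put $gap_k=x^*(v_k)-x^*(v_{k+1})$. The top-$k$ set is unique exactly when $gap_k>0$.

**Lemma 1.** *For all nodes $u,v$ and all $j\ge0$, the $(u,v)$ entries of $\mathbf W^j$ and of $\mathbf M$ lie between $0$ and $\min\{s_u/s_v,\ s_v/s_u\}\le1$.*

*Proof.* We have $(\mathbf W\mathbf s)(u)=\sum_v A_{uv}/s_u=s_u$, so $\mathbf W^j\mathbf s=\mathbf s$. Keeping one term of this nonnegative sum gives $(\mathbf W^j)_{uv}\,s_v\le s_u$. Since $\mathbf W^j$ is symmetric, the same holds with $s_u$ and $s_v$ exchanged. Thus the powers of $\mathbf W$ are bounded, so $\mathbf I-\alpha\mathbf W$ is invertible and $\mathbf M=\sum_{j\ge0}(1-\alpha)\alpha^j\mathbf W^j$. This is a convex combination of the powers, so it obeys the same bounds. □

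## 3 RELATED WORK

**Manifold Ranking.** Zhou et al. [18, 19] introduced MR and its iteration, and derived convergence from the eigenvalues of $\mathbf W$. Fujiwara et al. [5] answer top-$k$ queries from a precomputed factorization, and Iscen et al. [10] use conjugate gradients. The only earlier argument that we know for the index-free exact top-$k$ guarantee in $O(n\log n)$ time is that of [12], which builds on [11]. The algorithm *MCMR+* is close in design to TopPPR [15].

**Top-k Search by Iteration.** The ingredients of *Sweep* are classical, and we claim none of them as new. Its iteration and invariant are those of cumulative power iteration for Personalized PageRank (PPR) [17, Section III-B]. Its stopping test is the residual test of Gupta, Pathak and Chakrabarti [7]. Iterated lower and upper bounds also give exact top-$k$ PageRank [6] and exact label propagation [4].

The usual PPR analysis rests on conservation of mass, which fails for $\mathbf W$. Converting its error bound to MR introduces the factor $s_q/s_v$, and with heat-kernel weights this factor is not bounded in terms of $n$. Lemma 1, a form of the standard reversibility property of random walks [17, Theorem 3], avoids both that factor and the spectral theorem. Our contribution is to show that these ingredients suffice for the guarantee of [12].

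**Random Walk Estimators.** Section 5 uses the standard median-of-means method. For earlier uses of reversibility and of medians in PPR estimation, see [14] and [16].

## 4 EXACT TOP-K SEARCH ALGORITHM: SWEEP

### 4.1 Overview

*Sweep* keeps a *reserve* vector $\pi$ and a *residue* vector $\mathbf r$. In each sweep, every node keeps a $1-\alpha$ fraction of its residue and spreads the rest through $\mathbf W$. We write $\pi_{(j)}$ for the $j$th largest entry of $\pi$.

**ALGORITHM 1: Sweep**

```
Input: graph G, query q, parameters α and k
Output: a top-k set
1: π ← 0;  r ← indicator vector of q;
2: repeat
3:     π ← π + (1 − α) r;
4:     r ← α W r;
5:     r_sum ← Σ_v r(v);
6: until π_(k) − π_(k+1) ≥ r_sum;
7: return k nodes with the largest values of π;
```

Forming $\mathbf W$ takes $O(m)$ time and can be done at query time, so no index is needed. A sweep also takes $O(m)$ time. It consists of one sparse product and two selections, and the $j$th largest of $n\le2m$ numbers can be found in $O(n)$ time [2].

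### 4.2 Correctness of Sweep

**Theorem 1.** *Any set returned by* Sweep *is a top-$k$ set.*

*Proof.* The identity $\mathbf x^*=\pi+\mathbf M\mathbf r$ holds initially. Each sweep preserves it, because $\mathbf M\mathbf r=(1-\alpha)\mathbf r+\mathbf M(\alpha\mathbf W\mathbf r)$. Since $\mathbf r\ge0$ and the entries of $\mathbf M$ lie in $[0,1]$,
$$\pi(v)\le x^*(v)\le\pi(v)+r_{sum}\qquad\text{for every }v.\tag{1}$$
If $u$ is returned and $v$ is not, then $x^*(u)\ge\pi(u)\ge\pi(v)+r_{sum}\ge x^*(v)$. □

### 4.3 Time Complexity Analysis

**Theorem 2.** *If $gap_k>0$, then* Sweep *stops within $\lceil\ln(2n/gap_k)/(1-\alpha)\rceil$ sweeps, each of cost $O(m)$. In particular, on a $k$-NN graph with $k$ and $\alpha$ fixed and $gap_k\ge n^{-O(1)}$, it returns the exact top-$k$ set in $O(n\log n)$ time.*

*Proof.* By (1), $\pi_{(k)}\ge x^*(v_k)-r_{sum}$ and $\pi_{(k+1)}\le x^*(v_{k+1})$. So the test in Line 6 succeeds once $r_{sum}\le gap_k/2$. After $t$ sweeps we have $\mathbf r=\alpha^t\mathbf W^t\mathbf q$, and Lemma 1 gives $r_{sum}\le n\alpha^t\le ne^{-(1-\alpha)t}$. This is at most $gap_k/2$ for the stated number of sweeps. □

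This completes the proof of the main result.

### 4.4 Inputs without a Gap

**Corollary 1.** *Let $0<\delta<1$, and run $\lceil\ln(n/\delta)/(1-\alpha)\rceil$ sweeps without the stopping test. On every input, $0\le x^*(v)-\pi(v)\le\delta$ for all $v$, and each of the $k$ nodes with the largest reserves has score at least $x^*(v_k)-\delta$.*

*Proof.* We have $r_{sum}\le\delta$. Apply (1) and $\pi_{(k)}\ge x^*(v_k)-r_{sum}$. □

Taking $\delta=\epsilon/n$ gives relative error at most $\epsilon$ for every score above $1/n$. This is the guarantee of [12, Theorem 4]. For fixed $k$ and $\alpha$, it is obtained deterministically in $O(n\log(n/\epsilon))$ time, in place of $O(\epsilon^{-2}n\log n)$.

*Remark (Ties).* When $gap_k=0$, the stopping test may never succeed. To get an exact answer on every input, switch to conjugate gradients after $n$ sweeps. In exact arithmetic, that method solves a symmetric positive definite system of order $n$ in at most $n$ iterations, each using one matrix-vector product and $O(n)$ other operations [8]. It applies to $\mathbf I-\alpha\mathbf W$, because a symmetric matrix with bounded powers has its eigenvalues in $[-1,1]$. The total time is then always $O(nm)$, and the time bounds of Theorems 2 and 4 change only by a constant factor.

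## 5 SAMPLING ALGORITHM: MEDIANWALK

### 5.1 Overview

The first algorithm of [12], *MCMR*, uses random walks to obtain a cost that depends only logarithmically on $n$. Its walk stops with probability $1-\alpha$ at each step. Otherwise it moves from $u$ to $v$ with probability $W_{uv}/D_{uu}$ and multiplies its weight by $D_{uu}$.

For a path with $j$ steps, the factors $D_{uu}$ cancel in the product of probability and weight. What remains is $(1-\alpha)\alpha^j$ times the product of the entries of $\mathbf W$ along the path. Summing over paths from $q$ to $v$ gives $M_{qv}=x^*(v)$, which is the unbiasedness statement [12, Theorem 1].

The tail bounds in [12], however, treat the weights as at most $1$. This can fail: the middle node of a three-node path with equal edge weights has $D_{vv}=\sqrt2$. With the ordinary random walk, Lemma 1 bounds the variance directly.

### 5.2 The Simulation and Estimation Phases

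Start a walk at $q$. At each step, stop with probability $1-\alpha$, and otherwise move from $u$ to $v$ with probability $P_{uv}=A_{uv}/C_{uu}$. Put $Y(v)=s_q/s_v$ if the walk stops at $v$, and $Y(v)=0$ otherwise.

Given $g,p\in(0,1]$, *MedianWalk* runs $B$ independent batches of $N=\lceil16/g^2\rceil$ walks, where $B$ is the least odd integer with $B\ge8\ln(n/p)$. It estimates $x^*(v)$ by the median of the $B$ batch means of $Y(v)$, and returns the $k$ nodes with the largest estimates.

### 5.3 Theoretical Analysis

As in [12], we assume that a walk step takes constant time, for example through alias tables. We also assume that the values $s_v$ are stored with the graph.

**Theorem 3.** *If $g\le gap_k$, then* MedianWalk *returns the exact top-$k$ set with probability at least $1-p$, in expected time $O\big(\ln(n/p)/((1-\alpha)g^2)\big)$.*

*Proof.* Since $P_{uv}=W_{uv}s_v/s_u$, the ratios telescope along paths, and the walk stops at $v$ with probability $M_{qv}s_v/s_q$. By Lemma 1,
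$$E[Y(v)]=x^*(v),\qquad E[Y(v)^2]=M_{qv}\,s_q/s_v\le1.$$
By Chebyshev's inequality, a batch mean errs by $g/2$ or more with probability at most $4/(Ng^2)\le1/4$. Hoeffding's inequality [9] says that the mean of $B$ independent $[0,1]$-valued variables exceeds its expectation by $\lambda$ or more with probability at most $e^{-2B\lambda^2}$. So at least half of the batches err in this way with probability at most $e^{-B/8}\le p/n$.

By a union bound, with probability at least $1-p$ every median errs by less than $g/2$. The top-$k$ nodes then have positive estimates that exceed all other estimates.

The walks take $O(BN/(1-\alpha))$ expected time. We store only the nonzero batch means, of which there are at most $BN$, in a hash table. A node with fewer than $B/2$ of them has median zero. The remaining medians and the final selection therefore cost $O(BN)$. □

For $g=gap_k$, $p=1/n$ and fixed $k$, this is the bound of [12, Theorem 3], whose sample size also depends on $gap_k$. We do not claim the extra factor $k^{-1/2}$ printed there.

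## 6 COMPARISON WITH MCMR+

This section is not needed for Theorems 1–3. It relates our running time to the parameter $T$, and shows why the algorithm had to change.

### 6.1 The MCMR+ Algorithm

Round $i=0,1,\dots$ of *MCMR+* uses $\tau=2^{-i}/m$ and $n_r=\lceil2^i\ln n\rceil$. Put $L=\ln(3n)$. The round has three steps.

(1) *Local search.* Start from $\pi^f=0$ and $\mathbf r=\mathbf q$, or resume from the previous round. While some node has $z=r(v)\ge\tau d(v)$, *push* it: reset $r(v)$ to zero, add $(1-\alpha)z$ to $\pi^f(v)$, and add $\alpha W_{vu}z$ to each $r(u)$. Let $\rho$ be the final residue sum. As in Theorem 1, pushes preserve $\mathbf x^*=\pi^f+\mathbf M\mathbf r$.

(2) *Sampling.* Run $n_r$ fresh weighted walks of Section 5.1, each starting at $u$ with probability $r(u)/\rho$. A walk contributes $\rho$ times its weight to its endpoint, and zero to other nodes. The estimate $\hat\pi(v)$ is $\pi^f(v)$ plus the mean contribution to $v$. Its interval has radius
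$$\beta(v)=\sqrt{2\bar\sigma^2(v)L/n_r}+3\rho L/n_r.$$
Here $\bar\sigma^2(v)$ is the empirical variance or the empirical second moment. Both appear in [12], and our proofs cover both.

(3) *Pruning.* Let $\mathcal C$ be the current candidate set, initially $V$, and let $h$ be the number of answers still needed, initially $k$. Scan the candidates. Accept one if at least $|\mathcal C|-h$ candidates have intervals strictly below its own. Reject it if at least $h$ have intervals strictly above. In either case it leaves $\mathcal C$. The algorithm halts when $h=0$.

We take the order of pushes to be fixed by the outcomes of the threshold tests, as with a queue, and the scan order to be fixed. This description corrects evident slips in the printed pseudocode. In particular, it resets pushed residues, averages over all walks, and reads "exceeds" as "at least". Under the strict reading, the $k$th answer could never be accepted.

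### 6.2 Running Time in Terms of T

The analysis in [12] works on the event that all errors are at most $\beta(v)$. We require an additional margin $\eta$, which may be as small as $1/n$ at no asymptotic cost.

**Theorem 4.** *Let $gap_k>0$ and $0<\eta\le1$. Suppose that some run of* MCMR+ *halts within $T$ rounds, and that all its estimates satisfy $|\hat\pi(v)-x^*(v)|\le(1-\eta)\beta(v)$. Then* Sweep *stops within*
$$1+\left\lceil\frac1{1-\alpha}\ln\frac{8^T nm^2}{\eta(1-\alpha)}\right\rceil$$
*sweeps. For $\eta=1/n$ and a $k$-NN graph with $k$ and $\alpha$ fixed, its time is $O(n(T+\log n))$.*

*Proof.* Every interval contains its score. So, by induction, all decisions are correct and $\mathcal C$ contains exactly $h$ top-$k$ nodes. Consider the first of $a=v_k$ and $b=v_{k+1}$ to leave $\mathcal C$.

If $a$ is accepted, the $|\mathcal C|-h$ candidates below it are all the candidates outside the top-$k$ set, and they include $b$. If $b$ is rejected, the $h$ candidates above it include $a$. In either case $\hat\pi(a)-\beta(a)>\hat\pi(b)+\beta(b)$ in some round $i<T$. Since $n_r\le2^iL$, each radius is at least $3\cdot2^{-i}\rho$. Hence
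$$gap_k>\eta\,(\beta(a)+\beta(b))\ge2\eta\,2^{-T}\rho.$$

Next, put $\mu=\min\{1,\alpha D_{qq}\}$. We claim that $\rho\ge(1-\alpha)\tau^2\mu$. At least one push occurs, because $d(q)\le m$. If $v$ was pushed last, then $\rho\ge\alpha D_{vv}\tau$, which proves the claim when $v=q$. If $v\ne q$, the claim follows from
$$(1-\alpha)\tau\le\pi^f(v)\le x^*(v)=\alpha\sum_uW_{vu}x^*(u)\le\alpha D_{vv}.$$
Therefore $gap_k/2\ge\eta(1-\alpha)8^{-T}m^{-2}\mu$.

For $t\ge1$, Lemma 1 bounds each entry of $\mathbf W^t\mathbf q=\mathbf W^{t-1}(\mathbf W\mathbf q)$ by both $1$ and $D_{qq}$. So after $t$ sweeps, $r_{sum}\le n\alpha^{t-1}\mu$. For the stated $t$ this is at most $gap_k/2$, and *Sweep* stops as in Theorem 2. □

### 6.3 Failure of MCMR+ on Near Ties

*MCMR+* repeats its test at the same confidence level in every round. It is therefore exposed to the classical problem of optional stopping [1].

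**Theorem 5.** *Let $\alpha=0.99$, $k=2$ and $\delta>0$, and let $n$ be a multiple of $3$. There are a $2$-NN graph on $n$ points with heat-kernel weights and a query with $gap_2>0$ for which* MCMR+*, as specified in Section 6.1, returns the top-$2$ set with probability less than $1/2+\delta$.*

*Proof.* Take $n/3$ widely separated, nearly equilateral triangles, so that $m=n$. The query triangle $\{q,a,b\}$ has weights $A_{qa}=w(1+\theta)$, $A_{qb}=w(1-\theta)$ and $A_{ab}=w$, where $0<w<1$ and $\theta$ is small. Nodes outside it have score zero. Subtracting the equations for $x^*(a)$ and $x^*(b)$ gives
$$(1+\alpha W_{ab})(x^*(a)-x^*(b))=\alpha x^*(q)\left(\frac{1+\theta}{\sqrt{4+2\theta}}-\frac{1-\theta}{\sqrt{4-2\theta}}\right).$$
At $\theta=0$ we have $x^*(q)-x^*(a)=(1-\alpha)/(1+\alpha/2)>0$. So the unique top-$2$ set is $\{q,a\}$ for small $\theta>0$, and $\{q,b\}$ for small $\theta<0$.

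*At $\theta=0$, the intervals separate by chance.* All walk weights equal $1$. Thus all errors are at most $\rho$, and $\beta(v)\le K\rho/\sqrt{n_r}$ with $K=\sqrt{2L}+3L$. Also $0<\rho\le6\tau$, which tends to zero. In all late rounds, the interval of $q$ therefore lies above those of $a$ and $b$, and these lie above all others.

Let $Z$ be $1$, $-1$ or $0$ according as a walk ends at $a$, at $b$ or at $q$. Each outcome has probability at least $c>0$, the least entry of $\mathbf M$ on the triangle, so $\operatorname{Var}Z\ge2c$. Since $x^*(a)=x^*(b)$,
$$\hat\pi(a)-\hat\pi(b)=\rho\,(\bar Z-E[Z]),$$
where $\bar Z$ is the mean over the $n_r$ walks.

The Berry–Esseen theorem [3, Section XVI.5] says that the distribution function of the standardized mean is within $3E|Z-E[Z]|^3/((\operatorname{Var}Z)^{3/2}\sqrt{n_r})$ of the standard normal one. Hence, in every late round and independently of earlier rounds, $\bar Z-E[Z]>2K/\sqrt{n_r}$ holds with probability bounded away from zero. On this event the intervals of $a$ and $b$ are disjoint.

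*Such a round ends the run.* A node outside the query triangle has estimate zero, so its interval is never strictly above another. By induction, $\mathcal C$ always contains at least $h$ nodes of the triangle. Indeed, rejecting a triangle node needs $h$ other triangle candidates above it. Accepting an outside node would need $|\mathcal C|-h\ge1$ candidates below it, which is impossible.

In the round above, the interval of each triangle candidate is disjoint from those of all other candidates. It therefore has at least $h$ candidates above it or at least $|\mathcal C|-h$ below it, and it leaves $\mathcal C$. This forces $h=0$. So at $\theta=0$ the algorithm halts almost surely.

*Perturbation.* One of $\{q,a\}$ and $\{q,b\}$ is returned with probability at most $1/2$. Suppose it is $\{q,a\}$; the other case is the same with $\theta<0$. There are countably many finite histories of walks. Choose finitely many halting histories, of total probability greater than $1/2-\delta$, whose outputs differ from $\{q,a\}$.

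No comparison in these histories is an equality. Residues are terminating decimals, while the thresholds $2^{1-i}/m$ are not, because $3$ divides $m$. An equality $\hat\pi(u)-\beta(u)=\hat\pi(v)+\beta(v)$ would be a quadratic equation for $\sqrt L$ with algebraic coefficients and leading coefficient $6\rho/n_r\neq0$. This is impossible, since the natural logarithm of an integer greater than $1$ is transcendental [13].

All compared quantities and all history probabilities are continuous in $\theta$. For small $\theta>0$, the chosen histories therefore have the same outputs and still have total probability greater than $1/2-\delta$. All these outputs are wrong. □

For $\delta<1/6$, the success probability is below $2/3\le1-1/n$, contrary to [12, Theorem 5]. The example needs a very small gap, and it says nothing against the experimental results of [12].

## 7 CONCLUSION

Index-free exact top-$k$ MR search follows from one entrywise bound on the powers of $\mathbf W$. The bound turns the residue of power iteration into a certificate of correctness, and shows that this residue decays geometrically. For fixed $k$ and $\alpha$, the resulting time is $O(n\log n)$ whenever the gap is at least inverse polynomial. We do not know whether exact search in $O(n\log n)$ time is possible on all inputs.
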